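# Nearest Neighbor Condensation with Freely Placed Prototypes Is Hard to Approximate in Every Fixed Dimension $d\ge 7$

Claude

*Autonomous unpublished manuscript*

## Abstract

*Nearest Neighbor* (NN) *condensation* replaces a training set $\mathsf P\subset\mathbb R^d$ of $n$ labeled points by a few *prototypes* whose NN rule still classifies all of $\mathsf P$ correctly. The known guarantees bound the number of prototypes by geometric parameters of $\mathsf P$, such as its number of border points. These parameters can be close to $n$ when two prototypes suffice. We ask whether a guarantee in terms of the optimum is possible when the dimension is fixed and the prototypes may be placed anywhere in $\mathbb R^d$.

For every fixed $d\ge7$ and every constant $a$ with $25/(d+44)<a<1/2$, we prove that it is NP-hard to distinguish two kinds of two-class training sets. Those of the first kind have a consistent *subset* of at most $n^a$ points. Those of the second kind need at least $n^{1-a}$ prototypes, *wherever the prototypes are placed*. The hard instances have rational coordinates of polynomial bit-length and exponential spread.

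Condensation with freely placed prototypes is therefore NP-hard to approximate within a polynomial factor in $\mathbb R^7$, and within $n^{1-\mathcal O(1/d)}$ in $\mathbb R^d$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $\mathrm{OPT}^b$ consistent prototypes in $\mathbb R^d$, for $d\ge7$ and $b<(d+19)/25$.

**Keywords and phrases** nearest neighbor, classification, condensation, prototype generation, hardness of approximation

## 1 Introduction

A *training set* is a set $\mathsf P$ of $n$ points in $\mathbb R^d$, each carrying a class label. The *Nearest Neighbor* (NN) *rule* answers a query with the label of the closest stored point. Its memory and query time grow with the number of stored points, so one would like to store far fewer than $n$ without making mistakes on $\mathsf P$. This is the problem of NN *condensation*, which goes back to Hart [12].

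The problem has two classical forms. In *prototype selection*, the stored points must belong to $\mathsf P$. In *prototype generation*, they may be any points of $\mathbb R^d$, as in Chang's merging algorithm [5] and in learning vector quantization [16] (see [22] for a survey). Both forms raise the same question: if a small NN classifier for $\mathsf P$ exists, can we find one that is not much larger?

### 1.1 Related work

Two labeled points are *friends* if their labels agree, and *enemies* otherwise. All distances are Euclidean.

▶ **Definition 1** (Consistency)**.** A finite nonempty set $\mathsf Q\subset\mathbb R^d$ of labeled *prototypes* is *consistent* with $\mathsf P$ if, for every $p\in\mathsf P$, all prototypes nearest to $p$ are friends of $p$. We write $\mathrm{free}(\mathsf P)$ for the minimum size of a consistent set, and $\mathrm{sub}(\mathsf P)$ for the minimum size of a consistent subset of $\mathsf P$. Thus $\mathrm{free}(\mathsf P)\le\mathrm{sub}(\mathsf P)\le n$.

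Most theoretical work concerns selection. For fixed $d$, Flores-Velazco [7] gives greedy algorithms that select $\mathcal O(k)$ and $\mathcal O(k\log\Delta)$ points. Here $\Delta$ is the spread of $\mathsf P$, and $k$ counts the *border points*, those having an enemy as a Delaunay neighbor. Flores-Velazco and Mount refine these bounds and extend them to coresets [8, 9].

Computing $\mathrm{sub}(\mathsf P)$ is NP-hard already in the plane [24, 14], where a subexponential algorithm is known [2]. Gottlieb, Kontorovich and Nisnevitch [10] prove that selection is hard to approximate in general metric spaces, with a factor that depends on the doubling dimension and the margin. These reductions rely on the prototypes being input points.

Less is known about generation. Heath and Kasif [13] show that it is NP-hard to find the fewest points whose Voronoi diagram contains a given planar tessellation (see also the discussion in [18]). Answering a question of Salzberg et al. [19], Bishop [3] shows that polynomially many points always suffice for this task. When the dimension is part of the input, a few prototypes can express an intersection of halfspaces, which is hard to learn under cryptographic assumptions [15]. We know of no earlier hardness of approximation for $\mathrm{free}(\mathsf P)$ in any fixed dimension.

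### 1.2 Drawbacks of the known guarantees

A bound in terms of $k$ need not say anything about the optimum. Take a row of red points and a parallel row of blue points, each the mirror image of the other. Then $k=n$, although one mirror pair is consistent.

There is a natural reason to hope for more in fixed dimension. The bisectors of $m$ consistent prototypes separate all enemy pairs of $\mathsf P$, and hyperplanes split $\mathsf P$ in only $\mathcal O(n^d)$ ways. Greedy set cover therefore finds, in polynomial time, $\mathcal O(m^2\log n)$ hyperplanes that separate all enemy pairs. The exponent of $m$ does not depend on $d$. Such covering arguments are the standard source of *Occam algorithms* for geometric classifiers [4]. In the plane, Bishop's theorem then converts the lines into polynomially many prototypes.

One might thus expect that freely placed prototypes allow a guarantee of the form $\mathrm{OPT}^b\,n^c$, with $b$ and $c<1$ independent of the dimension. We show that they do not, unless $\mathrm P=\mathrm{NP}$.

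### 1.3 Contributions

The following results hold for every fixed $d\ge7$, with two classes and rational coordinates.

- For every constant $a$ with $25/(d+44)<a<1/2$, it is NP-hard to distinguish $\mathrm{sub}(\mathsf P)\le n^a$ from $\mathrm{free}(\mathsf P)\ge n^{1-a}$ (Theorem 9). The same instances are thus hard for selection, for generation, and for every model in between.
- It is NP-hard to approximate $\mathrm{free}(\mathsf P)$ within a factor $n^{\beta}$, for every constant $0\le\beta<(d-6)/(d+44)$ (Corollary 10). As $d$ grows, this approaches the ratio $n$ obtained by keeping all of $\mathsf P$.
- Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $\mathcal O(\mathrm{sub}(\mathsf P)^b\,n^c)$ consistent prototypes when $25b+(d+44)c<d+19$ (Corollary 10). This is a fixed-dimensional geometric counterpart of the theorem of Pitt and Warmuth on consistent automata [17].

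The hard instances have exponential spread. We make no claim about polynomial spread or about $d\le6$.

The main obstacle is that an adversary can put a prototype anywhere, including inside any gadget. We therefore use only constraints that such a move cannot evade. A thin red layer between two blue layers forces a nearest prototype onto a prescribed hyperplane. This prescribes a directional derivative of a convex function associated with the prototypes. We show that such conditions evaluate a monotone circuit (Section 3), and that every true input of the circuit needs prototypes of its own. Nesting the construction in orthogonal subspaces then multiplies the gap (Sections 4–6).

## 2 A gap for monotone circuits

A *monotone circuit* consists of inputs, AND gates and OR gates. It *accepts* a set $T$ of inputs if it outputs true when exactly the inputs in $T$ are true.

Approximating the smallest accepted set is a well-studied problem [1, 6], and amplifying its gap by self-composition is a standard device. We need a gap that is nearly linear in the number of inputs, so we include a proof. The idea of representing a witness by its neighborhood in an unbalanced bipartite graph comes from Umans [23]. We use the following graphs.

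▶ **Theorem 2** (Guruswami, Umans and Vadhan [11])**.** *Let $q$ be a prime power, let $h,m\ge1$ be integers, and let $E\in\mathbb F_q[Y]$ be irreducible of degree $N$. For a polynomial $f$ of degree less than $N$ and for $y\in\mathbb F_q$, put $\Gamma_y(f)=(f_0(y),\dots,f_{m-1}(y))$, where $f_i=f^{h^i}\bmod E$. Then every set $X$ of at most $h^m$ such polynomials satisfies*
$$\big|\{(y,\Gamma_y(f)):f\in X,\ y\in\mathbb F_q\}\big|\ \ge\ \big(q-(N-1)(h-1)m\big)\,|X|.$$

▶ **Lemma 3.** *Fix $0<\gamma<1$. From a 3-CNF formula one can compute in polynomial time a monotone circuit $C$ with $M$ inputs and $o(M^5)$ gates of fan-in two, where $M$ exceeds any prescribed constant, such that:*

- *if the formula is satisfiable, $C$ accepts a set of at most $M^\gamma$ inputs;*
- *otherwise, every set accepted by $C$ has at least $M^{1-\gamma}$ inputs.*

**Proof.** Pad the formula so that it has $N$ variables and at most $N$ clauses, with $N$ large. Fix $m\ge3$ with $2/(m+1)\le\gamma$. Let $h$ be the least power of two with $h\ge(2Nm)^m$, and let $q$ be the least power of two with $q\ge Nmh$. The expansion factor in Theorem 2 is then at least 1, and $h^m\ge q^{m-1}$. A suitable $E$ can be found in deterministic polynomial time [21].

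Identify an assignment $\alpha\in\mathbb F_2^N$ with the polynomial $\sum_j\alpha_jY^{j-1}$, and let $e_1,\dots,e_N$ be the unit assignments. An *attribute* is either one of the maps $\Gamma_y$, or the map $\lambda_K$ that restricts an assignment to the variables of a clause $K$. All attributes are $\mathbb F_2$-linear, because $q$ and $h$ are powers of two. The inputs of $C$ are the $M=q^{m+1}$ pairs $(y,w)\in\mathbb F_q\times\mathbb F_q^m$, denoted $I[y,w]$.

Let $\mathbb F$ be the smallest field of characteristic two with more than $N(N+1)^2h^{2m}$ elements. Since $h\le q/N$, we have $|\mathbb F|\le M^2/q^2$. For $\xi\in\mathbb F$, we use the value $\alpha(\xi)$ as a fingerprint of $\alpha$.

For each $\xi,v\in\mathbb F$, each $0\le i\le N$, each attribute $\lambda$, and each $w$ in the codomain of $\lambda$, define the following gates. The gate $G_\xi[0,v,\lambda,w]$ is true iff $v=0$ and $w=0$. The other gates are
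$$U_\xi[i,v]=\bigwedge_{y}\bigvee_{w}\Big(G_\xi[i,v,\Gamma_y,w]\wedge I[y,w]\Big),$$
$$G_\xi[i,v,\lambda,w]=\bigvee_{b\in\{0,1\}}\Big(G_\xi[i-1,\,v+be_i(\xi),\,\lambda,\,w+b\lambda(e_i)]\ \wedge\ U_\xi[i-1,\,v+be_i(\xi)]\Big)\qquad(i\ge1).$$
The output of $C$ is
$$\bigwedge_\xi\ \bigvee_v\ \bigwedge_{K}\ \bigvee_{w\text{ satisfying }K}G_\xi[N,v,\lambda_K,w].$$
To avoid constants, replace "true" by $I[0,0]$ and "false" by the AND of all inputs. With fan-in two, the circuit has $\mathcal O(|\mathbb F|^2NM)=o(M^5)$ gates.

Suppose $\alpha$ satisfies the formula. Let $\alpha^i$ agree with $\alpha$ in the first $i$ positions and be zero elsewhere. Take $T=\{(y,\Gamma_y(\alpha^i)):y\in\mathbb F_q,\ 0\le i\le N\}$. By induction on $i$, all gates $G_\xi[i,\alpha^i(\xi),\lambda,\lambda(\alpha^i)]$ and $U_\xi[i,\alpha^i(\xi)]$ are true. Hence $C$ accepts $T$, and $|T|\le(N+1)q\le q^2\le M^\gamma$.

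Conversely, suppose $C$ accepts a set $T$ with $|T|<h^m$. Let $X$ be the set of assignments $\beta$ with $(y,\Gamma_y(\beta))\in T$ for all $y$. Theorem 2 gives $|X|<h^m$. So the set
$$B=\{0\}\cup X\cup\bigcup_i(X+e_i)$$
has at most $(N+1)h^m$ elements. Two distinct assignments have equal fingerprints for fewer than $N$ values of $\xi$. We can therefore fix a $\xi$ for which all elements of $B$ have distinct fingerprints.

We claim that whenever $G_\xi[i,v,\lambda,w]$ is true, some $\beta\in B$ has $\beta(\xi)=v$ and $\lambda(\beta)=w$. This holds for $i=0$. Assume it holds for $i-1$. If $U_\xi[i-1,v']$ is true, then the witnesses for the different values of $y$ all have fingerprint $v'$. They are therefore one and the same element $\beta'$ of $B$, and $\beta'\in X$. The witness for any true gate $G_\xi[i-1,v',\lambda,w']$ is also $\beta'$. Since $\beta'+be_i\in B$, linearity gives the claim for $i$.

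As the output is true, there is a $v$ such that each clause is satisfied by an element of $B$ with fingerprint $v$. There is only one such element, so the formula is satisfiable. The lemma follows because $h^m\ge q^{m-1}\ge M^{1-\gamma}$. ◀

## 3 Evaluating circuits with nearest neighbors

We now express $C$ by constraints of the form "a point nearest to $x$ lies on this hyperplane through $x$". We allow additive weights, because they arise when squared distances are restricted to a subspace.

▶ **Definition 4** (Tests)**.** A *test* is a pair $(x,\nu)$ of a point and a nonzero vector. Its *hyperplane* is $\{s:\langle s-x,\nu\rangle=0\}$.

A *weighted family* is a finite nonempty indexed family of points $s$ with real weights $w_s$. A member $s$ is *$\kappa$-nearest* to $x$ if $|x-s|^2+w_s$ exceeds the minimum over the family by at most $\kappa$. The family *$\kappa$-passes* $(x,\nu)$ if some member $s$ that is $\kappa$-nearest to $x$ has $|\langle s-x,\nu\rangle|\le\kappa$.

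▶ **Lemma 5** (Circuit gadget)**.** *From a circuit $C$ as in Lemma 3, one can compute in polynomial time a rational $\kappa>0$ and the following rational objects in $\mathbb R^5$:*

- *a list of exactly $M^5$ tests, and* terminals *$z_1,\dots,z_M$, one for each input;*
- *a set $\mathcal S$ of* sites *with $0\notin\mathcal S$, and a subset $\mathcal S_{\rm out}$ of $M+1$ sites;*
- *for each test, at most three sites on its hyperplane, called its* owners, *such that every site owns some test.*

*These objects have two properties.*

**(a)** *If $C$ accepts $T$, there is $S\subseteq\mathcal S$ with $|S\cap\mathcal S_{\rm out}|\le|T|+1$ such that every test point and every terminal has a unique nearest point in $S\cup\{0\}$. For a test, this point is one of its owners. For a terminal, it belongs to $\mathcal S_{\rm out}$.*

**(b)** *If a weighted family $\kappa$-passes every test, then $C$ accepts a set $T$ such that no member of the family is $\kappa$-nearest to two of the terminals $z_i$, $i\in T$.*

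**Proof.** We first build the gadget with a site $o$ at the origin, and prove (a) with $S$ in place of $S\cup\{0\}$. At the end we translate the gadget.

*Nodes.* Insert unary AND gates so that:

- the output gate $r$ is unary;
- each input has exactly one parent, which is unary;
- the children of each binary gate are two distinct unary gates with no other parent.

Number the gates $1,\dots,H$, with $r$ first and parents before children. Give every input the number $H+1$. Write $\ell(v)$ for the number of a node $v$.

Assign distinct rational points $(\cos\varphi_v,\sin\varphi_v)$ of the unit circle to the nodes, so that the two children of each binary gate are consecutive. Put
$$\theta(\varphi)=(3,\cos\varphi,\sin\varphi,\cos2\varphi,\sin2\varphi),\qquad x_v=4^{\ell(v)}\theta(\varphi_v).$$
Any five of the points $x_v$ are linearly independent. The terminals are the points of the inputs, and they all have the same norm.

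*Links.* Let $c(x,y)=\langle x,y\rangle/|x|^2$. The *link* $x\to y$ is the test $(x,\ y-c(x,y)\,x)$. Its hyperplane contains $o$. We create the following links.

- For an AND gate $u\ne r$, a link $x_u\to x_v$ for each child $v$.
- For an OR gate $u$ with children $v,v'$, the link $x_u\to(x_v+x_{v'})/2$.
- For each ordered pair of distinct terminals $z,z'$, the link $(2z+z')/3\to z$. We call the points $(2z+z')/3$ *separators*.

We have $|\theta|^2=11$ and $\langle\theta(\varphi),\theta(\varphi')\rangle\ge7$. Hence $c(x_u,x_v)>2$ whenever $v$ is a child of $u$, and links of the first two kinds have $c>2$. A link of the third kind has $c=(6+3\mu)/(5+4\mu)>1$, where $\mu<1$ is the cosine of the angle between $z$ and $z'$.

*Sites.* For each gate $u$ we want a vector $n_u$ with $\langle n_u,x_u\rangle=1$ and with the following values at the children of $u$.

- If $u\neq r$ is an AND gate, the value at each child $v$ is $c(x_u,x_v)$.
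- If $u$ is an OR gate whose link has coefficient $c$, the value is $2c+1$ at a *selected* child and $-1$ at the other. We make one vector for each choice of the selected child.
- If $u=r$, the value at its child $v_0$ is $2c_0$, where $c_0=c(x_r,x_{v_0})$.

We also require $\langle n_u,\cdot\rangle<0$ at all other nodes and at all separators.

Such vectors exist. Take an affine function on the plane that vanishes on the tangent to the circle at $u$. Take another that vanishes on the tangent at the only child of $u$, or on the line through its two consecutive children. Both can be chosen positive at all remaining nodes. On the circle, their product is a trigonometric polynomial of degree two, so it equals $\langle n',\theta(\varphi)\rangle$ for some rational $n'$.

The functional $\langle n',\cdot\rangle$ vanishes at $u$ and its children, and is positive at all other nodes. It is positive at the separators too, since $u$ has at most one input as a child. To obtain $n_u$, take any vector with the prescribed values and subtract a large multiple of $n'$.

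The sites are $o$ and the points $s_u=\eta^{H+1-\ell(u)}n_u$, for a small rational $\eta>0$. The set $\mathcal S_{\rm out}$ consists of $o$ and the sites of the parents of the inputs. Every link is owned by $o$. The links of a gate are also owned by its one or two sites, which lie on their hyperplanes by the choice of $n_u$.

*Root tests.* We add the test $(0,x_r)$, owned by $o$. We also add the test $(x_r,\nu_r)$, owned by $s_r$, where
$$\nu_r=x_{v_0}-c'x_r,\qquad c'=\frac{\langle x_r-s_r,\,x_{v_0}\rangle}{\langle x_r-s_r,\,x_r\rangle}.$$
This value of $c'$ puts $s_r$ on the hyperplane. For small $\eta$ we have $1\le c'<2c_0$, and hence
$$\sigma:=\langle x_r,\nu_r\rangle=\langle s_r,\nu_r\rangle=\eta^{H}(2c_0-c')>0.$$
There are $o(M^5)$ tests so far. We repeat $(0,x_r)$ until there are exactly $M^5$.

*Proof of (a).* Starting at $r$, collect a set $V$ of nodes that are true under $T$, by taking all children of each AND gate and one selected true child of each OR gate. Let $S$ consist of $o$ and the corresponding site $s_u$ of each gate $u\in V$. Then $|S\cap\mathcal S_{\rm out}|\le|T|+1$.

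The site nearest to $x$ is the one that maximizes $2\langle s,x\rangle-|s|^2$. This quantity is zero for $o$. At the origin, at the separators, and at the nodes outside $V$, it is negative for every other site of $S$.

At a gate $u\in V$, it is positive for $s_u$, and otherwise it can be positive only for parents of $u$. Their sites carry higher powers of $\eta$, so $s_u$ is the unique nearest site when $\eta$ is small. At an input in $V$, it is positive only for the site of the parent. This proves (a).

*Proof of (b).* Let $F(x)=\min_s(|x-s|^2+w_s)$ and $g(x)=|x|^2-F(x)+F(0)$. Then $g$ is the maximum of affine functions $g_s$ with gradients $2s$. In particular $g$ is convex, and $g(0)=0$.

Every test has the form $(x,\nu)$ with $\nu=y-cx$ and $c\ge1$. Let $s$ witness that it is passed. Convexity and the identity $y/c=x+\nu/c$ give
$$g(y)\ \ge\ c\,g(y/c)\ \ge\ c\,g_s(x)+2\langle s,\nu\rangle\ \ge\ c\,\big(g(x)-3\kappa\big)+2\langle x,\nu\rangle.\tag{1}$$
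Choose $\kappa$ so that $6c'\kappa\le\sigma$, and so that $4c\kappa<(c-1)\sigma$ for the coefficient $c$ of every separator link.

Call a node $v\ne r$ *lit* if $g(x_v)\ge\sigma$. Applied to the root tests, (1) gives $g(x_r)\ge-3\kappa$ and then $g(x_{v_0})\ge2\sigma-6c'\kappa$. So $v_0$ is lit.

If $u$ is lit and $x_u\to y$ is a link, then (1) gives $g(y)\ge2(\sigma-3\kappa)\ge\sigma$. Hence all children of a lit AND gate are lit. By convexity, at least one child of a lit OR gate is lit. It follows that $C$ accepts the set $T$ of lit inputs.

Suppose a member $s$ is $\kappa$-nearest to two lit terminals $z,z'$. Put $A=g(z)+g(z')\ge2\sigma$, and let $w,w'$ be the two separators between $z$ and $z'$. Since $w+w'=z+z'$ and $g_s$ is affine,
$$g(w)+g(w')\ge g_s(z)+g_s(z')\ge A-2\kappa.$$
The links at $w$ and $w'$ have the same coefficient $c$. Adding (1) for both gives $A\ge c(A-8\kappa)$. Thus $2\sigma(c-1)\le8c\kappa$, contrary to the choice of $\kappa$. This proves (b).

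Every "large" or "small" number above is constrained by polynomially many inequalities whose rational data have polynomial bit-length. So all objects can be computed in polynomial time.

Finally, translate the gadget so far that the origin is not a site, and is farther than $o$ from every test point and terminal. Definition 4 is invariant under translation, and (a) now holds as stated. ◀

## 4 The training set

Fix $d\ge7$ and put $t=\lfloor(d-2)/5\rfloor$. Split the coordinates of $\mathbb R^d$ into:

- blocks $1,\dots,t$, of five coordinates each;
- block $t+1$, of one coordinate;
- one *color coordinate*, with unit vector $\omega$;
- at most four further coordinates.

We write $[v]_l$ for the vector that equals $v$ in block $l$ and is zero elsewhere. We write $\mathrm{unit}(v)=v/|v|$.

**Scales.** Let $\varepsilon=2^{-M^{c_1}}$ for a sufficiently large integer constant $c_1$. Put $\varepsilon_l=\varepsilon^{4^l}$ and $\delta=\varepsilon_{t+2}$.

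The notations $\mathcal O^*$ and $\Omega^*$ hide factors $2^{\mathrm{poly}(M)}$, where the polynomial does not depend on $c_1$. In particular, a nonzero rational number computed from the gadget alone in polynomial time has absolute value both $\mathcal O^*(1)$ and $\Omega^*(1)$. Only a fixed number of estimates occur below. We may therefore choose $c_1$ so that one factor of $\varepsilon$ outweighs all hidden factors.

**Shifts.** For each test $(x,\nu)$ of the gadget, choose a nonzero rational *shift* $u\perp\nu$. We require that no two shifts are parallel, and that no shift is parallel to the difference of two distinct points of $\mathcal S\cup\{0\}$. This excludes only polynomially many directions in $\nu^\perp$ at each step.

The set $\mathsf P$ consists of probes, rows and candidates. Its labels are red and blue.

**Probes.** Let $X$ be a point, $\nu$ a nonzero vector, and $U\perp\nu$. Fix a rational basis $b_1,\dots,b_{d-1}$ of $\nu^\perp$, computed from $\nu$ alone. The *probe* with center $X$, normal $\nu$, shift $U$ and length $J$ consists of the red points
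$$p_j=X+\delta U+\delta^6\sum_{i=1}^{d-1}j^{\,i}\,b_i\qquad(j=1,\dots,J)$$
and the blue points $p_j\pm\delta^7\nu$.

An *address* of level $l\le t+1$ is a sequence $\alpha\in\{1,\dots,M\}^{l-1}$. Its location is
$$Z_\alpha=\sum_{i<l}\varepsilon_i[z_{\alpha_i}]_i.$$
Put $m_l=M^{t+6-l}$ and $J_l=m_l\lceil\log^2M\rceil$. For each address $\alpha$ of level $l\le t$, and each test $(x,\nu)$ with shift $u$, we include the probe with center $Z_\alpha+\varepsilon_l[x]_l$, normal $[\nu]_l$, shift $\varepsilon_l[u]_l$ and length $J_l$.

We also include $2d$ *anchor probes*, which will prevent the prototypes from all being far away. Let $e_1,\dots,e_d$ be the standard basis and $X_0=10e_1$. The anchor probes have centers $X_0\pm e_i$, normal $e_i$, any other basis vector as shift, and length $J_1$.

**Rows.** For each address $\alpha$ of level $t+1$, we include the points $Z_\alpha+\varepsilon_{t+1}[j]_{t+1}$ for $j=1,\dots,M^5$. They are red for even $j$ and blue for odd $j$.

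**Candidates.** These are the points from which a small consistent subset will be selected.

Each site $s\in\mathcal S$ has a *pattern* of colored unit vectors in $\mathbb R^5$. For every test $(x,\nu)$ owned by $s$, with shift $u$, let $e=\mathrm{unit}(x+\delta u-s)$. Note that $e\perp\nu$. The pattern contains:

- a *triple*, made of the red vector $e$ and the two blue vectors $\mathrm{unit}(e\pm\delta^8\,\mathrm{unit}(\nu))$;
- the *guards* $\mathrm{unit}(e\pm\delta^3e')$, each in both colors, where $e'$ runs over an orthonormal basis of $e^\perp$.

Each integer $j\in\{1,\dots,M^5\}$ has a pattern in $\mathbb R$. It contains $0$ in the color of $j$, and the guards $\pm1$ in both colors.

A *hub* of level $l\le t+1$ is a point $Y=\sum_{i\le l}\varepsilon_i[s_i]_i$ with $s_1,\dots,s_{l-1}\in\mathcal S_{\rm out}$. Here $s_l\in\mathcal S$ if $l\le t$, and $s_l\in\{1,\dots,M^5\}$ if $l=t+1$. The *cluster* of $Y$ contains, for each colored vector $f$ in the pattern of $s_l$, the point
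$$Y+\delta^3[f]_l\pm\delta^{30}\omega.$$
This point has the color of $f$, and the sign is $+$ for red and $-$ for blue.

An anchor probe with center $X$ has a cluster of three points $X+\delta^3f$. Here $f$ runs over the triple formed from its normal, with $e$ equal to its shift.

The candidates are the points of all clusters, each rounded to a rational point within distance $\delta^{61}$.

**Size.** The probes of each level have $\mathcal O(M^{t+10}\log^2M)$ points in total. There are $\mathcal O(M^{t+5})$ row points and candidates. The $M^5$ probes of level 1 are disjoint, because their points $X+\delta U$ are $\Omega^*(\delta^2)$ apart. Hence
$$M^{t+10}\le n=\mathcal O(M^{t+10}\log^2M).\tag{2}$$
As $t$ is fixed, $\mathsf P$ can be computed in polynomial time.

## 5 Upper-bound on subset size

The subset will be small because one cluster serves the same test at many different addresses.

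▶ **Lemma 6.** *If $C$ accepts $T$, then $\mathrm{sub}(\mathsf P)=\mathcal O\big(M^5(|T|+1)^t\big)$.*

**Proof.** Take $S$ from Lemma 5(a). Select the anchor clusters, and the clusters of all hubs whose sites lie in $S$. Each test has at most three owners, so the number of selected points is as claimed.

We work with the unrounded candidates. We show that, for every $p\in\mathsf P$ and every selected enemy of $p$, some selected friend is closer to $p$ by at least $\delta^{60}$ in squared distance. Rounding changes squared distances by $\mathcal O^*(\delta^{61})$, so this proves consistency.

The anchors are at distance more than 1 from each other and from the rest of $\mathsf P$, which lies within $\mathcal O^*(\varepsilon_1)$ of the origin. Each anchor can therefore be treated on its own.

*The nearest cluster.* Let $X$ be a row point or the center of a non-anchor probe. All selected hubs belong to the product set
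$$\varepsilon_1(S\cup\{0\})\times\dots\times\varepsilon_t(S\cup\{0\})\times\varepsilon_{t+1}\{0,\dots,M^5\}\times\{0\}.$$
The point $Y$ of this set nearest to $X$ is found block by block. By Lemma 5(a), it is unique and is a selected hub of the same level as $X$. It beats every other point of the product set by $\Omega^*(\varepsilon_{t+1}^2)$ in squared distance. Since $\delta=\varepsilon_{t+1}^4$, only the cluster of $Y$ matters for points within $\mathcal O^*(\delta)$ of $X$.

*Row points.* A row point agrees with its hub $Y$ in block $t+1$. The candidate with $f=0$ is a friend, and it beats the guards by $\delta^6$.

*Probe points.* Let $p$ belong to a probe of level $l$ for the test $(x,\nu)$ with shift $u$. The last site $s$ of $Y$ owns this test. Let $e$ be the red vector of the corresponding triple, and let $v$ be block $l$ of $p-Y$. For the candidate $q$ with pattern vector $f$,
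$$|p-q|^2=\text{const}-2\delta^3\langle v,f\rangle+\mathcal O^*(\delta^{30}).\tag{3}$$
We have $v=\varepsilon_l(x+\delta u-s)+\mathcal O^*(\delta^6)$. Thus $|v|=\Omega^*(\delta^2)$, and the angle between $v$ and $e$ is $\mathcal O^*(\delta^4)$.

Consider another test owned by $s$, with point $x'$ and shift $u'$. The exterior product $(x+\delta u-s)\wedge(x'+\delta u'-s)$ is a polynomial in $\delta$ with nonzero quadratic coefficient $u\wedge u'$. So the red vector of that test makes an angle $\Omega^*(\delta^2)$ with $e$.

Consequently, every vector $f$ outside the triple of $e$ makes an angle at least $\delta^3/2$ with $e$. For all such $f$ we get $\langle v,e\rangle-\langle v,f\rangle=\Omega^*(\delta^8)$.

It remains to compare the three vectors of the triple.

- If $p$ is red, then $v\perp\nu$, and $\langle v,e\rangle$ exceeds the value of each blue vector by $\Omega^*(\delta^{18})$.
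- If $p$ is blue, then $\langle v,\nu\rangle=\pm\delta^7|\nu|^2$, and the value of one blue vector exceeds $\langle v,e\rangle$ by $\Omega^*(\delta^{15})-\mathcal O^*(\delta^{16})$.

By (3), in both cases a friend beats all enemies by $\Omega^*(\delta^{21})$. The same comparison within the triple handles an anchor probe, with $v=p-X$.

*Candidates.* An anchor candidate is itself selected, and its selected enemies are at squared distance $\Omega^*(\delta^{22})$.

Let $p$ be any other candidate. We show that *every* selected non-anchor cluster classifies $p$ correctly on its own. Let $Y$ be the hub of such a cluster, $l$ its level, and $v$ block $l$ of $p-Y$. The squared distance from $p$ to the candidate with vector $f$ is a constant plus $|v-\delta^3f|^2$, plus $4\delta^{60}$ if that candidate is an enemy. It thus suffices that some $f$ minimizing $|v-\delta^3f|$ occurs in the color of $p$.

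Suppose first that the hub of $p$ agrees with $Y$ in block $l$. If that hub has level $l$, the two clusters have the same pattern, and the vector of $p$ is a minimizer. Otherwise it has a higher level, so $l\le t$ and $v=0$. Then every $f$ is a minimizer.

Suppose now that the hubs differ in block $l$. We show that a guard is a minimizer, which suffices because guards occur in both colors. For $l=t+1$, this follows from $|v|>\delta^3$.

For $l\le t$, we have $v=\varepsilon_l(s'-s)+\mathcal O^*(\delta^3)$, where $s$ is the last site of $Y$ and $s'\in\mathcal S\cup\{0\}$ is different from $s$. No shift is parallel to $s'-s$. So for the red vector $e$ of any triple in the pattern, the sine of the angle between $v$ and $e$ is $\Omega^*(\delta)$. One of the guards $f$ around $e$ then has $\langle v,f\rangle-\langle v,e\rangle=\Omega^*(\delta^4)|v|$. The blue vectors are within $\delta^8$ of $e$, so this guard beats the whole triple. ◀

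The circuit $C$ always accepts the set of all its inputs. Hence Lemma 6 also shows that no two enemies coincide, so $\mathsf P$ is a valid training set for every formula.

## 6 Lower-bound for arbitrary prototypes

Let $\mathsf Q\subset\mathbb R^d$ be any set consistent with $\mathsf P$. Order its elements arbitrarily. We say that a point of $\mathsf P$ is *served* by the first of its nearest prototypes.

We use one classical fact [20]. Consider a sequence over $m$ symbols, with no two equal consecutive terms, in which every two symbols alternate at most a fixed number of times. Such a *Davenport–Schinzel sequence* has length $\mathcal O(m\log 2m)$.

The next lemma shows that a probe enforces its test, unless the number of prototypes spent on it is nearly its length.

▶ **Lemma 7.** *Suppose a probe with center $X$, normal $\nu$ and length $J_l$ is served by at most $m_l$ prototypes. Let $\rho$ be the distance from $X$ to $\mathsf Q$. Then some $q\in\mathsf Q$ satisfies*
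$$|q-X|\le\rho+\mathcal O^*(\delta)\qquad\text{and}\qquad|\langle q-X,\nu\rangle|=\mathcal O^*(\delta)(1+\rho).$$

**Proof.** The difference of the squared distances from $p_j$ to two fixed prototypes is a polynomial in $j$ of degree at most $d-1$. So, as $j$ grows, the preference between the two changes at most $d-1$ times. The tie rule does not affect this, since it amounts to adding a tiny constant to the polynomial.

The prototype serving $p_j$ therefore changes $\mathcal O(m_l\log M)$ times. The same holds for $p_j+\delta^7\nu$ and for $p_j-\delta^7\nu$. Since $J_l\ge m_l\log^2M$ and $M$ is large, there are $d$ consecutive values of $j$ for which these three points are served by fixed prototypes $q$, $q^+$ and $q^-$. The prototype $q$ is red, and $q^\pm$ are blue.

As $|p_j-X|=\mathcal O^*(\delta)$, the first assertion holds. For the second, let $\phi$ be the signed distance to the bisector of $q$ and $q^+$, positive on the side of $q$. For our $d$ values of $j$, consistency gives
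$$\phi(p_j)>0>\phi(p_j+\delta^7\nu).$$
Hence $\langle\nabla\phi,\nu\rangle<0$ and $\phi(p_j)=\mathcal O^*(\delta^7)$.

Now $\phi(p_j)$ is a polynomial in $j$ whose coefficient of $j^i$, for $1\le i\le d-1$, is $\delta^6\langle\nabla\phi,b_i\rangle$. Interpolating at our $d$ values gives $\langle\nabla\phi,b_i\rangle=\mathcal O^*(\delta)$. Since $\nabla\phi$ is a unit vector, $\nabla\phi=-\mathrm{unit}(\nu)+\mathcal O^*(\delta)$.

Finally, $0<\phi(q)=\phi(p_j)+\langle\nabla\phi,q-p_j\rangle$, and so
$$\langle q-X,\nu\rangle=\langle q-p_j,\nu\rangle\le\mathcal O^*(\delta)(1+\rho).$$
The bisector of $q$ and $q^-$ gives the matching bound from below. ◀

▶ **Lemma 8.** *If every set accepted by $C$ has at least $R$ inputs, where $1\le R\le M$, then $\mathrm{free}(\mathsf P)\ge M^5R^t$.*

**Proof.** We may assume $|\mathsf Q|\le M^{t+5}=m_1$, so Lemma 7 applies to the anchor probes.

Let $q_0$ be a prototype nearest to $X_0$, at distance $\rho_0$. For $X=X_0\pm e_i$, let $q$ be the prototype given by Lemma 7. Then
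$$\rho_0^2\le|q-X_0|^2\le|q_0-X|^2+1+\mathcal O^*(\delta)(1+\rho_0)=\rho_0^2\mp2\langle q_0-X_0,e_i\rangle+2+\mathcal O^*(\delta)(1+\rho_0).$$
Every coordinate of $q_0-X_0$ thus has absolute value at most $1+\mathcal O^*(\delta)(1+\rho_0)$, which gives $\rho_0\le2\sqrt d$. It follows that all prototypes considered below are at distance $\mathcal O(1)$ from the origin.

For an address $\alpha$ of level $l$, define
$$\mathsf Q_\alpha=\Big\{q\in\mathsf Q:\ |q-Z_\alpha|^2\le\min_{q'\in\mathsf Q}|q'-Z_\alpha|^2+\varepsilon_l/\varepsilon\Big\}.$$
The probes or the row of $\alpha$ lie within $\mathcal O^*(\varepsilon_l)$ of $Z_\alpha$. So $\mathsf Q_\alpha$ contains every prototype that serves them. For $l\le t$, the locations of the extended addresses $\alpha i$ are also within $\mathcal O^*(\varepsilon_l)$ of $Z_\alpha$, and $\varepsilon_{l+1}/\varepsilon\le\varepsilon_l$. So $\mathsf Q_{\alpha i}\subseteq\mathsf Q_\alpha$.

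We prove by downward induction on $l$ that
$$|\mathsf Q_\alpha|\ge M^5R^{\,t+1-l}.$$
The case $l=1$ gives the lemma.

For $l=t+1$, the row of $\alpha$ has $M^5$ collinear points of alternating colors. Closed Voronoi cells are convex, so no prototype serves two of them.

Let $l\le t$. If $|\mathsf Q_\alpha|>m_l$ we are done. Otherwise, Lemma 7 applies to every probe of $\alpha$. For $q\in\mathsf Q$, let $s_q\in\mathbb R^5$ be block $l$ of $q$ divided by $\varepsilon_l$. There are weights $w_q$ such that
$$\big|Z_\alpha+\varepsilon_l[x]_l-q\big|^2=\varepsilon_l^2\big(|x-s_q|^2+w_q\big)\qquad\text{for all }x\in\mathbb R^5.$$
By Lemma 7, this weighted family passes every test of the gadget with tolerance $\mathcal O^*(\delta)/\varepsilon_l^2\le\kappa$. Let $T$ be the set given by Lemma 5(b). It has at least $R$ elements.

Each member of $\mathsf Q_{\alpha i}$ is $\kappa$-nearest to $z_i$, because $\varepsilon_{l+1}/(\varepsilon\,\varepsilon_l^2)=\varepsilon_l^2/\varepsilon\le\kappa$. The sets $\mathsf Q_{\alpha i}$ with $i\in T$ are therefore disjoint subsets of $\mathsf Q_\alpha$. By induction each has at least $M^5R^{t-l}$ elements, which completes the step. ◀

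We can now combine the two bounds.

▶ **Theorem 9** (Hardness of condensation)**.** *Fix $d\ge7$ and $a$ with $25/(d+44)<a<1/2$. Given a two-class training set $\mathsf P\subset\mathbb Q^d$ of $n$ points, it is NP-hard to distinguish the following cases.*

- *Some subset of $\mathsf P$ with at most $n^a$ points is consistent.*
- *Every consistent set of prototypes in $\mathbb R^d$ has at least $n^{1-a}$ points.*

**Proof.** Since $t\ge(d-6)/5$, we have $5/(t+10)\le25/(d+44)<a$. Choose $0<\gamma<1$ with $(5+t\gamma)/(t+10)<a$. Given a 3-CNF formula, build $C$ by Lemma 3 and $\mathsf P$ as in Section 4.

If the formula is satisfiable, Lemma 6 gives $\mathrm{sub}(\mathsf P)=\mathcal O(M^{5+t\gamma})$. Otherwise, Lemma 8 with $R=M^{1-\gamma}$ gives $\mathrm{free}(\mathsf P)\ge M^{(t+10)-(5+t\gamma)}$. By (2), for large $M$ the first quantity is at most $n^a$ and the second is at least $n^{1-a}$. ◀

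▶ **Corollary 10.** *Fix $d\ge7$, consider two-class training sets in $\mathbb Q^d$, and assume $\mathrm P\ne\mathrm{NP}$.*

1. *For any constant $0\le\beta<(d-6)/(d+44)$, neither $\mathrm{free}(\mathsf P)$ nor $\mathrm{sub}(\mathsf P)$ can be approximated in polynomial time within a factor $n^\beta$.*
2. *For any constants $b,c\ge0$ with $25b+(d+44)c<d+19$, no polynomial-time algorithm always returns a consistent set of $\mathcal O(\mathrm{sub}(\mathsf P)^b\,n^c)$ prototypes, even if it may place them anywhere in $\mathbb R^d$. The same holds with $\mathrm{free}(\mathsf P)$ in place of $\mathrm{sub}(\mathsf P)$.*

**Proof.** Take $a$ slightly above $25/(d+44)$, so that $\beta<1-2a$ in the first part and $ab+c<1-a$ in the second. For large $n$, the estimate or the number of returned prototypes would distinguish the two cases of Theorem 9. The last sentence follows from $\mathrm{free}(\mathsf P)\le\mathrm{sub}(\mathsf P)$. ◀

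## References

1. M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1):171–191, 2001.
2. A. Biniaz, S. Cabello, P. Carmi, J.-L. De Carufel, A. Maheshwari, S. Mehrabi, and M. Smid. On the minimum consistent subset problem. arXiv:1810.09232, 2018.
3. C. J. Bishop. Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry*, 56(1):43–92, 2016.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
5. C.-L. Chang. Finding prototypes for nearest neighbor classifiers. *IEEE Transactions on Computers*, C-23(11):1179–1184, 1974.
6. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.
7. A. Flores-Velazco. Nearest neighbor condensation with guarantees. Manuscript, University of Maryland.
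8. A. Flores-Velazco and D. M. Mount. Guarantees on nearest-neighbor condensation heuristics. arXiv:1904.12142, 2019.
9. A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. In *Proc. ESA*, pages 47:1–47:19, 2020.
10. L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. In *Advances in Neural Information Processing Systems*, pages 370–378, 2014.
11. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), Article 20, 2009.
12. P. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14(3):515–516, 1968.
13. D. Heath and S. Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. *Computational Geometry*, 3(5):289–305, 1993.
14. K. Khodamoradi, R. Krishnamurti, and B. Roy. Consistent subset problem with two labels. In *Proc. CALDAM*, pages 131–142, 2018.
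15. A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1):2–12, 2009.
16. T. Kohonen. The self-organizing map. *Proceedings of the IEEE*, 78(9):1464–1480, 1990.
17. L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142, 1993.
18. J. Rohrer and S. Weber. Reducing nearest neighbor training sets optimally and exactly. arXiv:2302.02132, 2023.
19. S. Salzberg, A. Delcher, D. Heath, and S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(6):599–608, 1995.
20. M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
21. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54(189):435–447, 1990.
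22. I. Triguero, J. Derrac, S. García, and F. Herrera. A taxonomy and experimental study on prototype generation for nearest neighbor classification. *IEEE Transactions on Systems, Man, and Cybernetics, Part C*, 42(1):86–100, 2012.
23. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. FOCS*, pages 465–474, 1999.
24. G. Wilfong. Nearest neighbor problems. In *Proc. Symposium on Computational Geometry*, pages 224–233, 1991.
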